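# Platoon Formation in Linearly Solvable Road Traffic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the road traffic game with a log-population tax on the grid $\mathbb Z^d$, with a common origin and with costs and reference policy that are homogeneous in space and time. Its mean-field equilibrium is a random walk, so the traffic is predicted to disperse. We show that on long trips the tax instead draws a finite population together. The result covers the stationary law of logit learning at any fixed noise level, and the pure and the symmetric Nash equilibria that minimize the potential of the game. Let the number of drivers $N$ tend to infinity, let $T$ be the horizon, and put $\ell=(N/\log N)^{1/(d+2)}$. If $T\ll\ell^2$, the mean-field prediction is accurate. If $T\gg\ell^2$, then at most times almost all drivers form a single platoon. The platoon is an explicit ellipsoid with diameter of order $\ell$, independent of $T$, and its density is a squared Bessel function.

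## I. Introduction

A congestion tax is meant to spread traffic over a network. The log-population tax of Tanaka, Nekouei and Johansson [1] charges a driver according to the logarithm of the share of drivers at her intersection who take her link. Its attraction is that the mean-field equilibrium (MFE) solves a linearly solvable Markov decision process [3]. On a homogeneous grid the MFE is a random walk, and the population spreads over a distance of order $\sqrt t$ in time $t$.

With finitely many drivers, the tax has a second effect. A driver who is alone at an intersection has share one on every link, and so pays the highest possible tax. Two drivers who meet and then part each have share one half. The tax therefore rewards drivers for parting, and they can part only if they have met. This incentive vanishes in the mean-field limit at a fixed horizon, but it accumulates along a trip.

In this paper, we ask whether the tax disperses the traffic on a long trip. For the outcomes selected by the potential of the game, we show that it does not, and we find the size and shape of the platoon that forms.

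### A. Finite populations and confined walks: Background

It is shown in [1] that the MFE is an $\epsilon_N$-Nash equilibrium, with $\epsilon_N\to0$, for a fixed graph and horizon. The journal version [2] treats time consistency and fictitious play, and asks whether symmetric equilibria of a fixed instance converge to the MFE. Several teams of drivers are considered in [4]. Large-population limits of other congestion and routing games on a fixed network are studied in [5]–[7]. In our setting the reachable network grows with the horizon.

We use Rosenthal's potential [8], [9] and the Gibbs form of the stationary law of logit learning [10]. The potential turns out to be the negative log-likelihood of a collective graphical model [11]. For such models, the usual Stirling approximation is known to be inaccurate at small counts [12].

The closest mathematical results concern a single random walk penalized by the size of its range. Donsker and Varadhan [13] computed its free energy. The walk localizes on a ball, as shown by Bolthausen [14] for $d=2$, and by Berestycki and Cerf [15] and Ding, Fukushima, Sun and Xu [16] for $d\ge3$. Our limiting variational problem is theirs, and we borrow their square-root test functions and their use of the Faber–Krahn inequality. Those works describe the time-integrated occupation of one walk, with a volume penalty built into the model. Here the object is the instantaneous configuration of $N$ strategic drivers, and the volume penalty has to be derived from the tax.

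### B. Contribution of this paper

We consider the stationary law of logit learning, the pure Nash equilibria of minimal potential, and the symmetric Nash equilibria of minimal expected potential. For all three, on the homogeneous grid, we prove that the mean-field prediction breaks down at horizons of order
$$\ell^2=(N/\log N)^{2/(d+2)}.$$
Well below this scale, the $L^1$ distance between the realized and predicted distributions tends to zero. Well above it, the time-averaged distance tends to its maximal value, and the rescaled density approaches, up to translation, an explicit profile with compact support.

Without the tax, logit learning produces independent random walks for every $N$ and $T$. Thus every positive tax rate turns dispersing traffic into a platoon. To our knowledge this effect has not been noticed before. We make no claim about equilibria whose potential is far from minimal.

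The scale $\ell$ comes from a simple balance. Confining $N$ walks to width $r$ costs about $N/r^2$ per step in relative entropy. An intersection with $k$ drivers adds about $d\log k$ to the normalized potential, through the prefactor in Stirling's formula. Balancing $N/r^2$ against $r^d\log N$ gives $r\asymp\ell$.

## II. Problem Formulation

Fix $d\ge1$. The traffic graph has nodes $\mathbb Z^d$. At each time $t\in\mathcal T=\{0,\dots,T-1\}$, a player at node $i$ selects an action $a\in\mathcal A=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ and moves to $i+a$. All $N$ players start at the origin. Only finitely many nodes are reachable.

### A. Players' strategies

As in [1], a strategy is a randomized Markov policy fixed in advance, and players randomize independently. A *route* is an element of $\mathcal A^T$, regarded as a deterministic strategy.

Let $K_t^i$ be the number of players at $i$ at time $t$, and let $K_t^{ia}$ be the number of them who select $a$. Then
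$$K_t^i=\sum_aK_t^{ia},\qquad K_{t+1}^j=\sum_aK_t^{j-a,a}.$$
We call $K=\{K_t^{ia}\}$ the *flow*, $\mathbf K_t^i=(K_t^{ia})_a$ the *split* at $(t,i)$, and $K_t=(K_t^i)_i$ the *configuration* at time $t$.

### B. Action costs and tax mechanism

A player who selects $a$ at $(t,i)$ pays an action cost $C^a$ and the tax
$$\alpha\Big(\log\frac{K_t^{ia}}{K_t^i}-\log R^a\Big).$$
Here $\alpha>0$, and the reference policy $R$ is a probability vector with positive entries. There is no terminal cost (but see Remark 2). Each player minimizes her expected total cost.

The MFE of [1, Theorems 1 and 2] is the random walk with step law
$$Q^{*a}=\frac{R^ae^{-C^a/\alpha}}{\phi},\qquad \phi=\sum_aR^ae^{-C^a/\alpha}.$$
A player who selects $a_t$ at node $i_t$, for $t\in\mathcal T$, pays in total
$$\alpha\sum_t\log\frac{K_t^{i_ta_t}}{K_t^{i_t}Q^{*a_t}}-\alpha T\log\phi. \tag{1}$$

### C. The potential

For a positive probability vector $q$ on $\mathcal A$ and a split $\mathbf k$ of $k$ players, put
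$$p_k(\mathbf k)=k!\prod_a\frac{q_a^{k_a}}{k_a!},\qquad M_q(K)=\prod_{t\in\mathcal T}\prod_i p_{K_t^i}(\mathbf K_t^i).$$
Thus $M_q$ is the law of the flow of $N$ independent walks with step law $q$. Define
$$\Phi(K)=-\alpha\log M_{Q^*}(K).$$

### D. Solution concepts

**Definition 1.** A *selected outcome* is the random flow produced by one of the following.

1. *Logit learning.* A uniformly chosen player repeatedly redraws her route, with probability proportional to $\exp(-\beta\cdot\text{cost})$ given the other routes, where $0<\beta<\infty$. The route profile has the stationary law of this chain.
2. *Pure minimizer.* The route profile minimizes $\Phi$.
3. *Symmetric minimizer.* All players use a strategy that minimizes $\mathbb E\Phi$ among symmetric strategy profiles.

Minimizers exist by compactness. In case 1 we put $s=1+\alpha\beta$, and in cases 2 and 3 we put $s=\infty$. In all cases, let
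$$\kappa=1-1/s\in(0,1],\qquad q_a\propto(Q^{*a})^\kappa,\qquad M=M_q.$$
We call $q$ the *mean-field policy*, and write $P_t$ for the law of the $q$-walk at time $t$. In cases 2 and 3, $q$ is the MFE. In case 1 it is the MFE flattened by the logit noise.

For a law $\mu$ on flows, with Shannon entropy $H(\mu)$, define the *free energy*
$$\mathcal F(\mu)=\mathbb E_\mu[-\log M(K)]-\frac1sH(\mu)=\mathrm{KL}(\mu\|M)+\kappa H(\mu). \tag{2}$$

**Lemma 1.** *Pure and symmetric minimizers are open-loop Nash equilibria. If $\mu$ is the law of a selected outcome and $\mu'$ is the flow law of any symmetric strategy profile, then $\mathcal F(\mu)\le\mathcal F(\mu')$.*

*Proof.* Let $K^{-n}$ be the flow of the players other than $n$. Adding player $n$ multiplies $M_{Q^*}$ by $\prod_tK_t^{i_t}Q^{*a_t}/K_t^{i_ta_t}$. By (1), her cost is $\Phi(K)-\Phi(K^{-n})$ plus a constant. Hence $\Phi$ is an exact potential, and a pure minimizer is a Nash equilibrium.

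Now let all players draw routes independently from a law $\pi$. Since $\Phi$ is a sum of functions of single counts, $\mathbb E\Phi$ depends on $\pi$ only through the probabilities of the events $\{i_t=i,a_t=a\}$. A Markov policy can reproduce these probabilities, so a symmetric minimizer minimizes $\mathbb E\Phi$ over all $\pi$. The derivative of $\mathbb E\Phi$ in the direction $\pi'-\pi$ is $N$ times the change in cost of a player who deviates to $\pi'$. At a minimizer it is nonnegative, which is the Nash condition.

In cases 2 and 3 we have $\mathcal F=\mathbb E\Phi/\alpha$, and the second claim follows. In case 1 the chain is irreducible and reversible with respect to $e^{-\beta\Phi}$. The number of route profiles with flow $K$ is $\prod_{t,i}(K_t^i!/\prod_aK_t^{ia}!)$, and every profile contains $NT$ actions. Therefore $\mu(K)\propto M(K)^s$. By the Gibbs variational principle, this law minimizes $\mathcal F$ among all laws on flows. ∎

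## III. The Free Energy Problem

In this section, we estimate the minimum of $\mathcal F$ and describe its near-minimizers. The parameters $d,q,\kappa$ are fixed, $N\to\infty$, and $T=T_N\ge1$ is arbitrary. Write
$$L=\log N,\qquad \ell=(N/L)^{1/(d+2)},\qquad \tau=T/\ell^2.$$
We will often use
$$\ell^dL=N/\ell^2,\qquad \log\ell^2=\Big(\frac2{d+2}+o(1)\Big)L.$$

Let $v$ and $\Sigma$ be the mean and covariance of $q$, and let $\hat q$ be its characteristic function. The matrix $\Sigma$ is positive definite, and $|\hat q(z)|\le e^{-c|z|^2}$ on $[-\pi,\pi]^d$ for some $c>0$. Fourier inversion gives
$$\max_iP_t^i=O(t^{-d/2}). \tag{3}$$

### A. The limiting shape

Let $\lambda$ be the first Dirichlet eigenvalue of the negative Laplacian on the unit ball. The radial eigenfunction is
$$\chi(u)\propto u^{1-d/2}J_{d/2-1}(\sqrt\lambda\,u),\qquad \chi(0)=1.$$
This formula defines a smooth radial function on all of $\mathbb R^d$. It satisfies $\chi\le1$, and its first zero, at $u=1$, is simple.

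Put $\Omega_r=\{y:|\Sigma^{-1/2}y|<r\}$ and $b=2d\kappa/(d+2)$. Define
$$\gamma_*=\min_{r>0}\Big(\frac{\lambda}{2r^2}+b|\Omega_r|\Big),\qquad r_*=\Big(\frac{(d+2)\lambda}{2d^2\kappa|\Omega_1|}\Big)^{1/(d+2)}, \tag{4}$$
so that $r_*$ is the unique minimizer. Let $\psi_*(y)$ be proportional to $\chi(|\Sigma^{-1/2}y|/r_*)$ on $\Omega_{r_*}$ and zero elsewhere, with $\psi_*\ge0$ and $\|\psi_*\|_2=1$.

For a configuration $X$ of $N$ players, define its rescaled density and its distance from the limiting shape by
$$\rho_X(y)=\frac{\ell^d}NX^{\lfloor\ell y\rfloor},\qquad \Delta(X)=\inf_{z\in\mathbb R^d}\|\rho_X-\psi_*^2(\cdot-z)\|_1\le2.$$

### B. From flows to shapes

For $\mathbf x\in[0,\infty)^{\mathcal A}$ with sum $x$, let
$$D(\mathbf x)=\sum_ax_a\log\frac{x_a}{xq_a}\ge0.$$
We want a lower bound on $\mathcal F$ that contains both this relative entropy and a cost for each occupied node. Nodes with few players cannot supply both in full. We therefore add $L$ fictitious players to every node, split exactly according to $q$. This makes the relative entropy negligible at sparsely occupied nodes and barely changes it in the platoon. Put
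$$\tilde D_t=\sum_iD(\mathbf K_t^i+Lq).$$
With $c_0=\frac12\log(1/\max_aq_a)>0$, define
$$w(0)=0,\qquad w(k)=\kappa\max\{c_0,\ d\log(k/L)\}\quad(k\ge1).$$
Finally, let
$$W(X)=\sum_iw(X^i),\qquad I(K)=\sum_{t\in\mathcal T}\big(\tilde D_t+W(K_t)\big).$$

**Lemma 2.** *For each $\eta\in(0,1)$ there is $N_0$ such that $\mathcal F(\mu)\ge(1-\eta)\mathbb E_\mu I(K)$ for all $N\ge N_0$, all $T$ and all $\mu$.*

*Proof.* See Appendix A. ∎

The next lemma replaces $I$ by a sum of functionals of single configurations. Let
$$\mathcal E(u)=\sum_i\operatorname{Var}_{a\sim q}u(i+a),\qquad \Gamma_N(X)=\frac{\ell^2}N\Big(\frac12\mathcal E\big(\sqrt{X+L}\big)+W(X)\Big).$$

**Lemma 3.** *Suppose $\tau\to\infty$. For every flow with $I(K)\le2\gamma_*N\tau$ there is $\mathcal T'\subset\mathcal T$, with $|\mathcal T'|\ge T-2\lceil\ell^2\rceil$, such that*
$$\frac{I(K)}{N\tau}\ge\frac1T\sum_{t\in\mathcal T'}\Gamma_N(K_t)-o(1).$$
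*The error is uniform in the flow.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Let $X_N$ be configurations of $N$ players, along any sequence $N\to\infty$. Then $\liminf\Gamma_N(X_N)\ge\gamma_*$. If $\Gamma_N(X_N)\to\gamma_*$, then $\Delta(X_N)\to0$.*

*Proof.* See Appendix C. ∎

### C. The minimal free energy

Let $f_\epsilon(K)$ be the fraction of times $t\in\mathcal T$ at which $\Delta(K_t)>\epsilon$.

**Theorem 1.**

*(a) For any horizons $T_N$, there are symmetric strategy profiles whose flow laws satisfy $\mathcal F(\mu)\le(\gamma_*+o(1))N\tau$.*

*(b) Suppose $\tau\to\infty$. For each $\epsilon>0$ there is $\delta>0$ such that, uniformly over all laws $\mu$ on flows,*
$$\mathcal F(\mu)\ge\big(\gamma_*+\delta\,\mathbb E_\mu f_\epsilon-o(1)\big)N\tau.$$

*Proof.* (a) Fix $\delta>0$ so small that $\chi<0$ on $(1,1+2\delta]$. Put
$$\Omega=\Omega_{(1+\delta)r_*},\qquad A_t=\mathbb Z^d\cap(vt+\ell\Omega).$$
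Let each player follow the $q$-walk conditioned to lie in $A_t$ for all $0\le t\le T$. The conditioned walk is a time-inhomogeneous Markov chain, so it is a strategy.

We first bound the probability of the conditioning event. Let $\theta=\lambda/(2r_*^2)$ and $f(y)=\chi(|\Sigma^{-1/2}y|/r_*)$. Then $\frac12\operatorname{tr}(\Sigma\nabla^2f)=-\theta f$. Choose $\epsilon>0$ with $\chi+\epsilon\le0$ on $[1+\delta,1+2\delta]$, and put $g=(f+\epsilon)_+\mathbf 1_\Omega$. We have $g\ge f+\epsilon$ on $\Omega_{(1+2\delta)r_*}$. For large $\ell$, Taylor's formula therefore gives, wherever $g(y)>0$,
$$\sum_aq_a\,g\Big(y+\frac{a-v}\ell\Big)\ge\Big(1-\frac\theta{\ell^2}\Big)g(y)+\frac{\theta\epsilon}{\ell^2}-O(\ell^{-3})\ge\Big(1-\frac\theta{\ell^2}\Big)g(y).$$
Iterate this inequality for the centered, rescaled walk, killed when $g$ vanishes. Since $g\le g(0)$, the conditioning event has probability at least $(1-\theta/\ell^2)^T$.

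The flow is a function of the $N$ independent routes. Hence, by the data-processing inequality,
$$\mathrm{KL}(\mu\|M)\le-NT\log(1-\theta/\ell^2)=(\theta+o(1))N\tau. \tag{5}$$

Next we bound $H(\mu)$. Each $K_t^i$ is determined by earlier splits, so $H(\mu)\le\sum_{t,i}H(\mathbf K_t^i\mid K_t^i)$. Given $K_t^i=k$, the split is determined by $2d$ binomial variables, each of variance at most $k/4$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$; see [17]. The split thus has entropy at most $d\log(5(k+1))$. By concavity,
$$H(\mu)\le d\sum_{t\in\mathcal T}|A_t|\log\big(5(1+N/|A_t|)\big).$$
Uniformly in $t$, we have $|A_t|=(1+o(1))\ell^d|\Omega|$. It follows that
$$\kappa H(\mu)\le(b|\Omega|+o(1))N\tau. \tag{6}$$
Insert (5) and (6) in (2), and let $\delta\to0$ slowly with $N$.

(b) By Lemma 4 and an argument by contradiction, there is $\delta\in(0,\gamma_*]$ such that, uniformly in $X$,
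$$\Gamma_N(X)\ge\gamma_*+\delta\,\mathbf 1\{\Delta(X)>\epsilon\}-o(1).$$
Since $|\mathcal T'|=(1-o(1))T$, Lemma 3 gives
$$\frac{I(K)}{N\tau}\ge\gamma_*+\delta f_\epsilon(K)-o(1)$$
whenever $I(K)\le2\gamma_*N\tau$. For all other flows this inequality holds because $\delta\le\gamma_*$. Take expectations, apply Lemma 2, and let $\eta\to0$ slowly with $N$. ∎

## IV. Platoon Formation

We can now compare the selected outcomes with the mean-field prediction.

**Theorem 2.** *Fix $d,C,R,\alpha$ and, for logit learning, $\beta$. Let $N\to\infty$, and let $K$ be a selected outcome of the game with $N$ players and horizon $T=T_N$. Put $\ell=(N/\log N)^{1/(d+2)}$.*

*(a) For any horizons,*
$$\mathbb E\max_{t\le T}\Big\|\frac{K_t}N-P_t\Big\|_1\le\Big(\frac{2\gamma_*+o(1)}\kappa\cdot\frac T{\ell^2}\Big)^{1/2}.$$
*In particular, the left side tends to zero if $T/\ell^2\to0$.*

*(b) If $T/\ell^2\to\infty$, then*
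$$\frac1T\sum_{t\in\mathcal T}\mathbb E\inf_{z\in\mathbb R^d}\big\|\rho_{K_t}-\psi_*^2(\cdot-z)\big\|_1\to0, \tag{7}$$
*and*
$$\frac1T\sum_{t\in\mathcal T}\mathbb E\Big\|\frac{K_t}N-P_t\Big\|_1\to2. \tag{8}$$

*Proof.* By Lemma 1 and Theorem 1(a), the law $\mu$ of $K$ satisfies
$$\mathcal F(\mu)\le(\gamma_*+o(1))N\tau. \tag{9}$$

(a) Put $D(K)=\sum_{t,i}D(\mathbf K_t^i)$. The method-of-types bound $p_k(\mathbf k)\le e^{-D(\mathbf k)}$ gives $-\log M(K)\ge D(K)$. Hence
$$\mathcal F(\mu)=\frac1s\mathrm{KL}(\mu\|M)+\kappa\,\mathbb E[-\log M(K)]\ge\kappa\,\mathbb ED(K). \tag{10}$$
The Markov chain with transition probabilities $K_t^{ia}/K_t^i$ has marginals $K_t/N$. Its relative entropy from the $q$-walk is $D(K)/N$. Pinsker's inequality gives
$$\max_t\|K_t/N-P_t\|_1\le\sqrt{2D(K)/N}.$$
The claim follows from (9), (10) and Jensen's inequality.

(b) Theorem 1(b) and (9) imply $\mathbb Ef_\epsilon\to0$ for every $\epsilon>0$. Since $\Delta\le2$, this proves (7).

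If $\Delta(K_t)<\epsilon$, some set of $O(\ell^d)$ nodes contains at least $(1-\epsilon)N$ players. For $t\ge\epsilon T$, (3) shows that $P_t$ gives every such set mass $O((\epsilon\tau)^{-d/2})=o(1)$. Thus $\|K_t/N-P_t\|_1\ge2(1-\epsilon)-o(1)$ at these times. Letting $\epsilon\to0$ proves (8). ∎

By (7), with probability tending to one, at all but $o(T)$ times, all but $o(N)$ drivers lie in a translate of $\ell\,\Omega_{r_*}$. There is no upper restriction on $T$. The platoon has on average order $N/\ell^d$ drivers per intersection, however long the trip, while the mean-field prediction $O(Nt^{-d/2})$ tends to zero as $t\to\infty$.

**Remark 1.** If $\alpha=0$, the stationary law of logit learning consists of independent walks with step law proportional to $e^{-\beta C^a}$. These disperse according to (3). For every $\alpha>0$, Theorem 2(b) applies instead. The platoon is therefore caused by the tax. For fixed $q$, formula (4) shows that its diameter is proportional to $(1+1/(\alpha\beta))^{1/(d+2)}$.

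**Remark 2.** The proof of (7) uses only (9), so it covers all laws whose free energy is within $o(N\tau)$ of the minimum. In particular, we may add a terminal cost $C_T^i$ whose oscillation over reachable nodes is $o(\tau)$. The selected outcomes then minimize $\mathcal F+(\kappa/\alpha)\mathbb E\sum_iK_T^iC_T^i$, so (9) and (7) still hold. The terminal cost $10\sqrt{\operatorname{dist}(i,\mathrm D)}$ used in [1] has this property when $T\gg\ell^4$.

**Remark 3.** The mean-field model still predicts the velocity. The inequalities of Pinsker and Cauchy–Schwarz give
$$\Big|\frac1N\sum_iiK_t^i-vt\Big|\le\sqrt{2TD(K)/N}.$$
By (9) and (10), the right side has expectation $O(T/\ell)$.

## V. Numerical Illustration

We evaluate the formulas for $d=2$, with the running costs of the example in [1] and no obstacles. Waiting costs $0$, moving costs $1$, the reference policy is uniform, and $\alpha=1$. For the two kinds of Nash equilibria, $\kappa=1$ and $\Sigma=\varsigma\,\mathrm{Id}$ with $\varsigma=2/(e+4)$. Since $\lambda\approx5.783$, the platoon is a disc of radius
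$$\Big(\frac{\varsigma\lambda}{2\pi}\cdot\frac N{\log N}\Big)^{1/4}\approx0.72\,\Big(\frac N{\log N}\Big)^{1/4}.$$

| $N$ | Horizon scale $\ell^2$ | Platoon radius (cells) |
|---|---|---|
| $10^4$ | 33 | 4.2 |
| $10^6$ | 269 | 11.9 |
| $10^8$ | 2330 | 34.9 |

These are values of the leading-order formulas, not simulations, and we have not bounded their error at finite $N$. In the plane, Theorem 2 places the population needed for the mean-field prediction at order $T^2\log T$.

## VI. Conclusion and Future Work

On a homogeneous grid, the log-population tax makes the selected outcomes minimize the sum of a relative entropy and a multiple of the entropy of the flow. The mean-field limit retains only the first term. Beyond horizons of order $(N/\log N)^{2/(d+2)}$, the second term confines the drivers to a single ellipsoidal platoon.

Several questions remain. We have not described the transition at $T\asymp\ell^2$, the time that logit learning needs to reach stationarity, or Nash equilibria of higher potential. It would also be useful to find a tax that has the same linearly solvable limit and does not form platoons.

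## Appendix

### A. Proof of Lemma 2

Let $\|\cdot\|_s$ denote the $s$-norm over the splits $\mathbf k$ of $k$ players. We show that, for large $N$ and all $k\ge0$,
$$\big\|p_k(\mathbf k)\,e^{(1-\eta)D(\mathbf k+Lq)}\big\|_s\le e^{-w(k)}. \tag{11}$$
For $k=0$ both sides equal one. For $k\ge1$ we use
$$D(\mathbf k+Lq)\le D(\mathbf k),\qquad D(\mathbf k+Lq)\le\frac{k^2}{L\min_aq_a}. \tag{12}$$
The first bound holds because $D$ is convex and positively homogeneous, with $D(Lq)=0$. The second follows by bounding relative entropy by the chi-square divergence. We also use the interpolation inequality $\|f\|_s\le\|f\|_1^{1/s}\|f\|_\infty^\kappa$.

Below, $c_\eta$ denotes finite constants independent of $k$ and $N$. Stirling's formula, in the form $n!\asymp\sqrt{n+1}\,(n/e)^n$ for $n\ge0$, gives
$$p_k(\mathbf k)\le O(1)\sqrt{k+1}\,\prod_a(k_a+1)^{-1/2}\,e^{-D(\mathbf k)}.$$
Pinsker's inequality gives $D(\mathbf k)\ge|\mathbf k-kq|^2/(2k)$.

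If $k_a\ge kq_a/2$ for all $a$, the prefactor is $O(k^{-d})$, because $|\mathcal A|=2d+1$. Otherwise $D(\mathbf k)\ge k\min_aq_a^2/8$, and $\sqrt{k+1}\,e^{-\eta D(\mathbf k)/2}\le c_\eta k^{-d}$. In either case,
$$p_k(\mathbf k)e^{(1-\eta)D(\mathbf k)}\le c_\eta k^{-d}\exp\Big(-\frac{\eta|\mathbf k-kq|^2}{4k}\Big).$$
A split has $2d$ free coordinates. The right side therefore has sum at most $c_\eta$ and maximum at most $c_\eta k^{-d}$. By interpolation and (12), the left side of (11) is at most $c_\eta k^{-\kappa d}$.

Choose $k_0$ such that $c_\eta k_0^{-\kappa d}\le e^{-\kappa c_0}$. Once $L^{\kappa d}\ge c_\eta$, (11) follows for all $k\ge k_0$.

Now let $1\le k<k_0$, and take $L\ge k_0$, so that $w(k)=\kappa c_0$. Convolution with a probability law does not increase the maximum, so $\|p_k\|_\infty\le\max_aq_a=e^{-2c_0}$. Hence $\|p_k\|_s\le e^{-2\kappa c_0}$. For large $N$, the second bound in (12) is at most $\kappa c_0$. This proves (11).

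A flow is specified by choosing the splits in time order, and the earlier splits determine each $K_t^i$. Summing backward in time (maximizing, if $s=\infty$), and using (11) and $w\ge0$, we obtain
$$\big\|Me^{(1-\eta)I}\big\|_s\le1,$$
where the norm is now over flows. If a positive function $f$ on flows has $\|f\|_s\le1$, Jensen's inequality gives $\mathbb E_\mu\log f+H(\mu)/s\le0$. With $f=Me^{(1-\eta)I}$, this is the assertion. ∎

### B. Proof of Lemma 3

Write
$$U_t^{ia}=K_t^{ia}+Lq_a,\qquad U_t^i=K_t^i+L,\qquad G_t=\sum_iU_t^i\log(U_t^i/L).$$
The array $U$ obeys the same conservation laws as a flow. All sums over nodes below have finitely many nonzero terms.

*Step 1: one time step.* We claim that
$$\tilde D_t\ge\frac12\mathcal E\big(\sqrt{U_{t+1}}\big)+\frac12(G_{t+1}-G_t). \tag{13}$$
For positive numbers $u_a$, Jensen's inequality gives
$$D(\mathbf x)\ge\sum_ax_a\log u_a-x\log\sum_aq_au_a.$$
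Apply it to $x_a=U_t^{ia}$ and $u_a=(U_{t+1}^{i+a}/L)^{1/2}$. Put $m^i=\sum_aq_a(U_{t+1}^{i+a})^{1/2}$. Since $\log y\le y-1$,
$$D(\mathbf K_t^i+Lq)\ge\frac12\sum_aU_t^{ia}\log\frac{U_{t+1}^{i+a}}L-\frac12U_t^i\log\frac{U_t^i}L-\frac12\big((m^i)^2-U_t^i\big).$$
Summed over $i$, the first two terms give $\frac12(G_{t+1}-G_t)$. For the third, we have
$$(m^i)^2-U_t^i=\sum_aq_aK_{t+1}^{i+a}-K_t^i-\operatorname{Var}_{a\sim q}\sqrt{U_{t+1}^{i+a}}.$$
Both configurations contain $N$ players, so the sum of this expression over $i$ is $-\mathcal E(\sqrt{U_{t+1}})$. This proves (13).

*Step 2: an initial time.* Let $t_0=\lceil\ell^2\rceil$, and put
$$\bar U_t=NP_t+L,\qquad B_t=\sum_iU_t^i\log(U_t^i/\bar U_t^i).$$
Then $B_0=0$ and $\bar U_{t+1}^j=\sum_aq_a\bar U_t^{j-a}$. The log-sum inequality, applied at each $j$, gives $B_{t+1}\le B_t+\tilde D_t$. Also,
$$G_{t_0}=B_{t_0}+\sum_i(K_{t_0}^i+L)\log(1+NP_{t_0}^i/L).$$
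By (3), $NP_{t_0}^i/L=O(\ell^2)$. Moreover, $\sum_iL\log(1+NP_{t_0}^i/L)\le N$. Hence
$$G_{t_0}\le\sum_{t<t_0}\tilde D_t+N\log\ell^2+O(N). \tag{14}$$

*Step 3: a final time.* Choose $t_1\in\{T-t_0,\dots,T-1\}$ such that $X=K_{t_1}$ satisfies
$$W(X)\le I(K)/t_0=O(\tau N/\ell^2).$$
Put $\bar k=N/\ell^d=L\ell^2$ and $h=\ell^2/L^2$. With sums over occupied nodes,
$$G_{t_1}\ge\sum_iX^i\log(X^i/L)=N\log\ell^2-\sum_iX^i\log(\bar k/X^i).$$

Each occupied node has $w\ge\kappa c_0$, so there are $O(\tau N/\ell^2)$ of them. Since $\log\bar k\le L$, those with $X^i\le h$ contribute $O(N\tau/L)$ to the last sum.

Each node with $X^i>h$ has $w\ge\kappa d\log(h/L)=(b+o(1))L$. The number $n$ of these nodes is therefore $O(\tau\ell^d)$. By Jensen's inequality with weights $X^i/N$, their contribution is at most
$$\sum_iX^i\log\Big(1+\frac{\bar k\,\mathbf 1\{X^i>h\}}{X^i}\Big)\le N\log\Big(1+\frac{n\bar k}N\Big)=N\log(1+O(\tau)).$$
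As $\tau\to\infty$ and $L\to\infty$, we conclude that
$$G_{t_1}\ge N\log\ell^2-o(N\tau). \tag{15}$$

Sum (13) over $t_0\le t<t_1$, and use (14) and (15). Since every $\tilde D_t$ is nonnegative,
$$\sum_{t\in\mathcal T}\tilde D_t\ge\frac12\sum_{t_0<t\le t_1}\mathcal E\big(\sqrt{K_t+L}\big)-o(N\tau).$$
Adding the terms $W(K_t)\ge0$ proves the lemma with $\mathcal T'=\{t_0+1,\dots,t_1\}$. ∎

### C. Proof of Lemma 4

For nonnegative $\varphi\in H^1(\mathbb R^d)$, define
$$\Gamma(\varphi)=\frac12\int\nabla\varphi^\top\Sigma\nabla\varphi+b\,|\{\varphi>0\}|.$$
We use the Faber–Krahn inequality in the following form. If $|\{\varphi>0\}|=|\Omega_r|$ with $0<r<\infty$, then
$$\int\nabla\varphi^\top\Sigma\nabla\varphi\ge\lambda r^{-2}\|\varphi\|_2^2.$$
Equality holds only for multiples of translates of $\chi(|\Sigma^{-1/2}y|/r)\mathbf 1_{\Omega_r}(y)$. After a linear change of variables, this is the Pólya–Szegő inequality with its equality case [18], [19]. Minimizing over $r$ gives
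$$\Gamma(\varphi)\ge\gamma_*\|\varphi\|_2^{2d/(d+2)}. \tag{16}$$
If $\|\varphi\|_2=1$, equality in (16) holds only for translates of $\psi_*$.

Write $X=X_N$. Passing to a subsequence, we may assume that $\Gamma_N(X)$ is bounded.

*Step 1: removing sparse nodes.* The bound on $W(X)$ shows that $O(N/\ell^2)$ nodes are occupied. With $h=\ell^2/L^2$, put
$$g=\big(\sqrt{X+L}-\sqrt{h+L}\big)_+,\qquad u_N(y)=(\ell^d/N)^{1/2}g(\lfloor\ell y\rfloor).$$
The difference $|g-\sqrt X|$ vanishes at empty nodes and is at most $\sqrt{h+L}$ elsewhere. Hence $\|u_N-\sqrt{\rho_X}\|_2\to0$.

Truncation does not increase $\mathcal E$. Also, $g>0$ exactly where $X>h$, and there $w\ge(b+o(1))L$. Consequently,
$$\Gamma_N(X)\ge\frac{\ell^2}2\int\operatorname{Var}_{a\sim q}u_N(y+a/\ell)\,dy+(b+o(1))\,|\{u_N>0\}|. \tag{17}$$

*Step 2: smoothing.* By (17), $\|u_N(\cdot+\mathbf e_l/\ell)-u_N\|_2=O(1/\ell)$ for each coordinate $l$. Since $u_N$ is constant on cubes of side $1/\ell$, it follows that
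$$\|u_N(\cdot+z)-u_N\|_2=O(|z|+1/\ell)\qquad(z\in\mathbb R^d).$$
Average the square over a centered Gaussian $z$ with covariance $\ell^{-1}\mathrm{Id}$. With the unitary Fourier transform, this gives
$$\int\big(1-e^{-|\xi|^2/(2\ell)}\big)|\hat u_N(\xi)|^2\,d\xi=O(1/\ell).$$
Let $u_N'$ be the projection of $u_N$ onto the frequencies $|\xi|\le\sqrt\ell$. Then $\|u_N'-u_N\|_2^2=O(1/\ell)$.

The first term on the right of (17) equals
$$\frac12\int\ell^2\big(1-|\hat q(\xi/\ell)|^2\big)|\hat u_N(\xi)|^2\,d\xi.$$
For $|\xi|\le\sqrt\ell$, the multiplier is $(1+O(1/\ell))\,\xi^\top\Sigma\xi$. This term is therefore at least $(\frac12-o(1))\int\nabla u_N'^\top\Sigma\nabla u_N'$.

Put $\varphi_N=(u_N'-\ell^{-1/4})_+$. Chebyshev's inequality gives
$$|\{\varphi_N>0\}|\le|\{u_N>0\}|+O(\ell^{-1/2}).$$
In addition, $|\varphi_N-u_N|\le|u_N'-u_N|+\ell^{-1/4}\mathbf 1\{u_N>0\}$. We have thus found nonnegative $\varphi_N\in H^1$ with
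$$\|\varphi_N-\sqrt{\rho_X}\|_2\to0,\qquad \Gamma(\varphi_N)\le\Gamma_N(X)+o(1). \tag{18}$$
As $\|\varphi_N\|_2\to1$, the first claim follows from (16).

*Step 3: compactness.* Suppose that $\Gamma_N(X)\to\gamma_*$. We follow the concentration-compactness method [20]. The functions $\varphi_N$ are bounded in $H^1$, and the sets $\{\varphi_N>0\}$ have bounded measure. For a small fixed $\epsilon>0$, the function $f=(\varphi_N-\epsilon)_+$ therefore has $\|f\|_2\ge1/2$ for large $N$.

Choose $p>2$ such that $H^1$ embeds in $L^p$ on a unit cube. On each unit lattice cube $Z$,
$$\int_Zf^2\le O(1)\,|Z\cap\{f>0\}|^{1-2/p}\,\|f\|_{H^1(Z)}^2.$$
Summing over $Z$ shows that some cube contains a set, of measure bounded below, on which $\varphi_N>\epsilon$. Translate that cube to the origin. Along a subsequence, $\varphi_N$ then converges to some $\varphi\ne0$, weakly in $H^1$, locally in $L^2$, and almost everywhere. Put $m=\|\varphi\|_2^2\in(0,1]$.

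For $r\ge1$, let $\zeta_r$ take values in $[0,1]$, vanish on $\{|y|\le r\}$, equal one on $\{|y|\ge2r\}$, and satisfy $|\nabla\zeta_r|\le1/r$. The part of $\Gamma(\varphi_N)$ coming from $\{|y|>r\}$ is at least $\Gamma(\zeta_r\varphi_N)-O(1/r)$. Local convergence gives $\liminf\|\zeta_r\varphi_N\|_2^2\ge1-m$. The part coming from $\{|y|\le r\}$ is lower semicontinuous, by weak convergence and Fatou's lemma.

Apply (16) to $\zeta_r\varphi_N$, let $N\to\infty$, and then let $r\to\infty$. We obtain
$$\gamma_*\ge\Gamma(\varphi)+\gamma_*(1-m)^{d/(d+2)}\ge\gamma_*\big(m^{d/(d+2)}+(1-m)^{d/(d+2)}\big).$$
Strict concavity forces $m=1$ and $\Gamma(\varphi)=\gamma_*$. Thus $\varphi$ is a translate of $\psi_*$. Since the norms converge, $\varphi_N\to\varphi$ in $L^2$.

By (18) and the Cauchy–Schwarz inequality, the translated densities $\rho_X$ converge to $\varphi^2$ in $L^1$. The argument applies to every subsequence, so $\Delta(X_N)\to0$. ∎
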